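# Exact Mixing and Reflection Thresholds for Neural-Operator Backstepping of Markov-Jumping 2×2 Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when closeness on average to the nominal parameters lets a nominal backstepping controller with approximated kernels stabilize a 2×2 linear hyperbolic PDE with Markov jumps. The parameters are driven by one stationary, irreducible, finite Markov chain. They range over a box around the nominal value, and the nominal reflection at the unactuated boundary is nonzero. Three numbers decide the question: the mixing rate $\gamma$ of the chain, the closed-loop growth rate $\omega$ under arbitrary switching, and the largest round-trip reflection gain $g$. As the average mismatch and the kernel error tend to zero, the worst mean-square exponent tends to $\max\{2\omega-\gamma,\,2t_f^{-1}\ln g\}$, where $t_f$ is the nominal round-trip time. The worst sample-path exponent tends to $t_f^{-1}\ln g$. A common mean-square decay rate therefore exists if and only if $\gamma>2\omega$ and $g<1$. If the admissible mismatch may depend on a bound on the transition rates, the exact condition is $\gamma>2\omega$. When $g>1$, an arbitrarily small kernel error can turn almost sure finite-time convergence into exponential instability with probability close to one, even for chains that are arbitrarily close on average and mix arbitrarily fast.

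## 1. Introduction

Traffic corridors, pipelines and drill strings are modeled by hyperbolic PDEs that are actuated at a boundary [3]. For a 2×2 system with known coefficients, backstepping gives a feedback that reaches the equilibrium in finite time [8,14]. Its kernels can be replaced by the output of a neural operator (NO) when the approximation error is small [5]. In practice the coefficients change with the operating conditions, and these changes are often modeled by a Markov chain.

Sufficient stability conditions are known under arbitrary switching [1] and, in the form of matrix inequalities, under Markov switching [15]. Auriol, Pereira and Kulcsár [2] proposed a different principle: the nominal backstepping controller should remain mean-square stabilizing whenever the parameters are close to the nominal ones *on average*. This allows large excursions, provided they are rare. Related results were given for 4×4 systems [17] and PDE-ODE systems [11]. Zhang, Auriol and Yu [16] stated the principle for NO-approximated kernels, with no restriction on the boundary couplings. The recent input-delay result [18] assumes instead that every mode is close to the nominal one. For a given chain, mean-square stability can be characterized by operator Lyapunov equations [6], but this does not identify the plants for which the principle is valid.

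The principle cannot hold without further assumptions. The proof in [16] estimates the product of the Lyapunov functional and the parameter mismatch as if the two were independent, and Section 7 gives a two-state counterexample. We determine exactly which assumptions are missing.

Two features of the PDE make this difficult. First, a lower bound requires a single finite Markov chain that reproduces the worst deterministic growth. For matrices this follows from the Berger–Wang theorem [4] if extra states are allowed; see [7] for the case without them. The known operator version [12] requires precompact families, and the propagators of a switched hyperbolic system do not form one. Second, for ordinary differential equations, an ergodic perturbation that is small on average preserves almost sure stability [10]. In a hyperbolic system a thin wave packet meets the boundary only briefly, so rare jumps can act on it at every reflection.

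The contributions are as follows.

1. We compute the limiting worst-case mean-square exponent, both with and without a bound on the transition rates (Theorems 1 and 2). The lower bounds come from individual finite irreducible chains. In place of the Berger–Wang theorem we prove a closing lemma, in which the jumping reflection coefficient serves as a control.
2. We compute the limiting worst-case sample-path exponent (Theorem 3). The lower bound is a resonance between the jumps and the kernel error. Its proof uses subharmonicity in complex parameters, an idea due to Herman [9].

**Notation.** We write $w=(u,v)$ and $\|\cdot\|_q$ for the norm of $L^q((0,1);\mathbb R^2)$, with pairing $\langle\cdot,\cdot\rangle$. The norm of an operator from $L^q$ to $L^{q'}$ is $\|\cdot\|_{q\to q'}$, and $\|\cdot\|$ means $\|\cdot\|_{\infty\to\infty}$. The total variation distance is $\|P-P'\|_{TV}=\sup_A|P(A)-P'(A)|$. The letters $c,C$ denote positive constants that may change from line to line. The constant $C_T$ may also depend on a horizon $T$.

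## 2. Problem statement

### 2.1 System with Markov-jumping parameters

For $x\in[0,1]$ and $t\ge0$, consider

$$
\partial_tu+\lambda(t)\partial_xu=\sigma^+(t)v,\qquad \partial_tv-\mu(t)\partial_xv=\sigma^-(t)u, \tag{1}
$$

$$
u(0,t)=\varphi(t)v(0,t),\qquad v(1,t)=\varrho(t)u(1,t)+U(t). \tag{2}
$$

The vector $\delta=(\lambda,\mu,\sigma^+,\sigma^-,\varphi,\varrho)$ lies in a product $\mathcal U$ of six compact intervals, on which both speeds are positive. Throughout, the nominal value $\delta_0$ is an interior point of $\mathcal U$ and $\varphi_0\neq0$. A *signal* is a right-continuous $\mathcal U$-valued step function with finitely many jumps on bounded intervals.

The random signal is $\delta(t)=F(\theta(t))$. Here $\theta$ is a finite, irreducible, time-homogeneous Markov chain in its stationary regime, and $F$ is any map into $\mathcal U$. As in [17,18], one chain drives all the parameters. Different states may carry the same parameter values.

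Fix $c_0>1$. For $\gamma\ge0$ and $\phi>0$, let $\mathfrak M(\gamma,\phi)$ be the class of these processes for which

$$
\mathbb E|\delta(t)-\delta_0|\le\phi\quad\text{for all }t, \tag{3}
$$

$$
\max_{i,j}\|P_{i\,\cdot}(s,t)-P_{j\,\cdot}(s,t)\|_{TV}\le c_0e^{-\gamma(t-s)}\quad\text{for all }s\le t, \tag{4}
$$

where $P_{ij}$ are the transition probabilities. Condition (3) is closeness on average. Condition (4) is void for $\gamma=0$. With a suitable $c_0$, an irreducible chain satisfies it for any $\gamma$ below its spectral gap. The thresholds below do not depend on $c_0$.

### 2.2 NO-approximated nominal control law

By [8,14], there is a matrix kernel $K$, of class $\mathcal C^1$ on $\{0\le\xi\le x\le1\}$, such that

$$
(\alpha,\beta)(x)=w(x)-\int_0^xK(x,\xi)w(\xi)\,d\xi \tag{5}
$$

transforms the nominal system into

$$
\partial_t\alpha+\lambda_0\partial_x\alpha=0,\qquad \partial_t\beta-\mu_0\partial_x\beta=0,\qquad \alpha(0,t)=\varphi_0\beta(0,t).
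$$

The inverse of (5) is a Volterra transformation with a bounded kernel. Let $k=(K^{vu}(1,\cdot),K^{vv}(1,\cdot))$. The control law is

$$
U(t)=-\varrho_0u(1,t)+\langle\hat k,w(t)\rangle. \tag{6}
$$

For $\hat k=k$, the nominal state vanishes at time $t_f=1/\lambda_0+1/\mu_0$. The NO approximation theorems of [5,16] guarantee only the size of the kernel error. We therefore call any continuous $\hat k$ with $\|\hat k-k\|_\infty\le\epsilon$ an *$\epsilon$-accurate gain*, and take the worst case over these gains.

Solutions are understood along characteristics, and the state is not reset at jumps. Each constant mode generates a $C_0$-semigroup on $L^2$. Let $\Phi(t,s)$ be the closed-loop propagator, and let $G(t)$ be the supremum of $\|\Phi(t,0)\|$ over all signals. This function is submultiplicative, so we may define

$$
\omega(\hat k)=\lim_{t\to\infty}\frac{\ln G(t)}t,\qquad \omega=\omega(k).
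$$

Finally, set

$$
\bar\varphi=\max_{\mathcal U}|\varphi|,\qquad \bar a=\max_{\mathcal U}|\varrho-\varrho_0|,\qquad g=\bar\varphi\,\bar a,\qquad \chi=\frac{\ln g}{t_f}.
$$

### 2.3 Main results

We compare the estimate

$$
\mathbb E\|w(t)\|_2^2\le\kappa e^{\Lambda t}\|w(0)\|_2^2\quad\text{for all }t\ge0\text{ and all }w(0)\in L^2 \tag{7}
$$

with its failure in the strong form

$$
\limsup_{t\to\infty}\frac1t\ln\mathbb E\|w(t)\|_2^2>\Lambda\quad\text{for some }w(0)\in L^\infty. \tag{8}
$$

Initial states of the PDE are deterministic.

**Theorem 1.** *Let $\gamma\ge0$ and $\Lambda_*=\max\{2\omega-\gamma,\,2\chi\}$.*

*(a) For every $\Lambda>\Lambda_*$ there are $\kappa,\phi,\epsilon>0$ such that (7) holds for every chain in $\mathfrak M(\gamma,\phi)$ and every $\epsilon$-accurate gain.*

*(b) For every $\Lambda<\Lambda_*$ and all $\phi,\epsilon>0$, some chain in $\mathfrak M(\gamma,\phi)$ and some $\epsilon$-accurate gain satisfy (8).*

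*In particular, sufficiently small $\phi$ and $\epsilon$ guarantee a common mean-square decay rate if and only if $\gamma>2\omega$ and $g<1$.*

The constants in (a) depend neither on the number of states nor on the size of the transition rates. In [16], $\epsilon$ is chosen first and $\phi$ is then allowed to depend on these quantities. For that order of choices, the answer is as follows.

**Theorem 2.** *Let $\gamma\ge0$.*

*(a) For every $\Lambda>2\omega-\gamma$ there are $\kappa,\epsilon,c>0$ with the following property. For every $\tau^\star>0$, (7) holds for every $\epsilon$-accurate gain and every chain in $\mathfrak M(\gamma,c/(1+\tau^\star))$ whose exit rates are at most $\tau^\star$.*

*(b) For every $\Lambda<2\omega-\gamma$ and $\epsilon>0$ there are an $\epsilon$-accurate gain, a number of states and a rate bound $\tau^\star$ with the following property. For every $\phi>0$, some chain in $\mathfrak M(\gamma,\phi)$ with that number of states and that rate bound satisfies (8).*

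For sample paths, only the reflections matter.

**Theorem 3.** *(a) For every $b>\chi$ there are $\phi,\epsilon>0$ such that, for every chain in $\mathfrak M(0,\phi)$, every $\epsilon$-accurate gain and every $w(0)\in L^2$,*

$$
\limsup_{t\to\infty}t^{-1}\ln\|w(t)\|_2\le b\quad\text{almost surely}.
$$

*(b) For every $b<\chi$, $\gamma\ge0$ and $\phi,\epsilon,\eta>0$ there are a chain in $\mathfrak M(\gamma,\phi)$, an $\epsilon$-accurate gain and $w(0)\in L^\infty$ such that*

$$
\mathbb P\Big(\limsup_{t\to\infty}t^{-1}\ln\|w(t)\|_2>b\Big)\ge1-\eta.
$$

*For the same chain and the exact gain $k$, every solution vanishes in finite time almost surely.*

**Remark 4.** The inequality $g<1$ is the boundary condition of Amin, Hante and Bayen [1], applied to the closed loop. By Theorems 1 and 3, neither rarity of the jumps nor fast mixing removes it when the rates are unrestricted. If the chain starts in a given state $i$, estimate (7) remains true with $\kappa$ divided by the stationary probability of $i$. The upper bounds cover independently jumping parameters. The chains used for the lower bounds need not have independent components.

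## 3. Target system and pathwise estimates

Let $R(t,s)$ be the propagator obtained by setting $\sigma^\pm=0$ and $\hat k=0$. It transports the initial state along reflected characteristics. It multiplies by $\varphi$ at each reflection at $x=0$, and by $\varrho-\varrho_0$ at each reflection at $x=1$.

**Lemma 5.** *Let the speeds lie in their admissible intervals. Let the other coefficients and the gain range over bounded sets, with complex values allowed. For $0\le t-s\le T$:*

*(i) $\|\Phi(t,s)\|_{q\to q}\le C_T$ for $q=1,2,\infty$, and $\|\Phi(t,s)-R(t,s)\|_{1\to\infty}\le C_T$.*

*(ii) If sources are added in (1)–(2), the solution starting from zero has $L^1$ norm at most $C_T$ times the $L^1$ norm of the sources.*

*(iii) Changing the gain by $f$ changes $\Phi(t,s)$ by at most $C_T\|f\|_\infty$ in the norm $\|\cdot\|$.*

**Proof.** We compute with piecewise Lipschitz solutions and conclude by density. For $q=1,2$, let

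$$
V_q=\int_0^1(1+Mx)|u|^q+(1+M(1-x))|v|^q\,dx.
$$

For large $M$, integration by parts and the boundary conditions give

$$
\dot V_q+|u(1,t)|^q+|v(0,t)|^q\le CV_q.
$$

For $q=1$, sources add a multiple of their instantaneous $L^1$ norm to the right side. This proves (ii) and the bounds for $q=1,2$. It also bounds the boundary traces in $L^1(s,t)$.

Along a segment $\dot X=\lambda$ of a $u$-characteristic,

$$
\frac d{dt}\int_{X(t)}^1|v|\,dx\le-(\lambda+\mu)|v(X(t),t)|+\mu|v(1,t)|+C\|w(t)\|_1.
$$

The integral of $|v|$ along this segment is therefore at most $C_T\|w(s)\|_1$. The same holds for $|u|$ along a $v$-characteristic.

Now follow a reflected characteristic backward from $(x,t)$. It has a bounded number of segments. The difference $w(x,t)-(R(t,s)w(s))(x)$ is a sum, with bounded coefficients, of integrals of the above type and of values of $\langle\hat k,w\rangle$. This proves the $L^1\to L^\infty$ bound, and hence the bound for $q=\infty$.

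The same argument bounds in $L^\infty$ the response to a bounded source at $x=1$. Applied to the source $\langle f,w\rangle$, it gives (iii). ∎

Testing (i) on data with small support gives $\|\Phi(t,s)\|\ge\|R(t,s)\|$. Thus $G(t)>0$ and $\omega(\hat k)$ is finite. The successive approximations along characteristics converge locally uniformly in the reflection coefficients and the gain. Hence $\Phi(t,s)$, as an operator on $L^\infty$, is holomorphic in these quantities.

Telescoping over unit intervals and using (i) gives, for integers $n$,

$$
\|w(n)-R(n,0)w(0)\|_\infty\le C\sum_{j=0}^{n-1}\|R(n,j+1)\|\,\|w(j)\|_1. \tag{9}
$$

**Lemma 6.** *There is $C$ such that, for every integer $T$, some $\eta>0$ has the following property. If $n\le T$ is an integer, $\int_0^n|\delta-\delta_0|\,dt\le\eta$ and $\|\hat k-k\|_\infty\le\eta$, then*

$$
\|\Phi(n,0)\|\le Ce^{\chi n}.
$$

**Proof.** Measure position along a reflected characteristic in nominal travel time. Between $s$ and $t$ it advances by $t-s+O(\eta)$. It is therefore reflected $(t-s)/t_f+O(1)$ times at each end, and $\|R(t,s)\|\le Ce^{\chi(t-s)}$.

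As in [2,16], the transformation (5) gives the target system

$$
\partial_t\alpha+\lambda(t)\partial_x\alpha=r_1,\qquad \partial_t\beta-\mu(t)\partial_x\beta=r_2,
$$

$$
\alpha(0,t)=\varphi(t)\beta(0,t),\qquad \beta(1,t)=r_3:=(\varrho(t)-\varrho_0)u(1,t)+\langle\hat k-k,w(t)\rangle.
$$

The terms $r_1,r_2$ are linear in $w(x,t)$, $v(0,t)$ and integrals of $w$. Their coefficients are polynomials in $\delta(t)$, built from $K$ and its first derivatives, and they vanish at $\delta_0$. Hence

$$
|r_i|\le C_T(|\delta(t)-\delta_0|+\eta)\|w(0)\|_\infty.
$$

Without these sources, the target state vanishes after time $t_1=\max_{\mathcal U}(1/\lambda+1/\mu)$. Lemma 5(ii) thus gives $\|w(j)\|_1\le C_T\eta\|w(0)\|_\infty$ for $t_1\le j\le n$. For $j<t_1$ we have $\|w(j)\|_1\le C\|w(0)\|_\infty$. By (9), $\|\Phi(n,0)\|\le Ce^{\chi n}+C_T\eta$, and it remains to take $\eta$ small. ∎

The next lemma converts $L^\infty$ estimates into $L^2$ estimates by averaging over the starting time.

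**Lemma 7.** *For every signal, every $w_0\in L^2$ and every $t\ge1$,*

$$
\int_0^1\|\Phi(t,s)w_0\|_2^2\,ds\le C\|\Phi(t,1)\|^2\|w_0\|_2^2.
$$

**Proof.** By Lemma 5(i), each component of $(\Phi(1,s)w_0)(x)$ is bounded by $C|w_0(X(s))|+C\|w_0\|_1$, where $X$ is the corresponding reflected characteristic through $(x,1)$. The speed of $X$ is bounded below, and $X$ has a bounded number of reflections. Therefore

$$
\int_0^1|(\Phi(1,s)w_0)(x)|^2ds\le C\|w_0\|_2^2\quad\text{for almost every }x.
$$

By Cauchy–Schwarz, $f\mapsto\int_0^1f(s)\Phi(1,s)w_0\,ds$ maps $L^2(0,1)$ to $L^\infty$ with norm at most $C\|w_0\|_2$. Composing with $\Phi(t,1)$ shows that $f\mapsto\int_0^1f(s)\Phi(t,s)w_0\,ds$ has norm at most $C\|\Phi(t,1)\|\|w_0\|_2$.

Take the supremum over a countable dense set of unit vectors $f$. This bounds $\int_0^1|(\Phi(t,s)w_0)(x)|^2ds$ by $C\|\Phi(t,1)\|^2\|w_0\|_2^2$ for almost every $x$. Integration in $x$ finishes the proof. ∎

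## 4. Stability analysis for the stochastic system

### 4.1 Mean-square estimates

**Proof of Theorem 1(a).** Choose $\omega'>\omega$ such that $\Lambda'=\max\{2\omega'-\gamma,2\chi\}<\Lambda$. Fix an integer $T$, and let $\eta$ be given by Lemma 6. By Lemma 5(iii), for small $\epsilon\le\eta$, all signals satisfy $\|\Phi(s+j,s)\|\le Ce^{\omega'j}$ for $j\le T$. The constant $C$ does not depend on $T$.

Let $J$ be the smallest $j\in\{0,\dots,T\}$ such that

$$
\int_{s+j}^{s+T}|\delta-\delta_0|\,dt\le\eta.
$$

Splitting the interval at $s+J$ gives

$$
\|\Phi(s+T,s)\|\le Ce^{\omega'J+\chi(T-J)}.
$$

The event $\{J>j\}$ depends only on the chain after time $s+j$. By (3), its unconditional probability is at most $T\phi/\eta$. Let $\mathcal F_s$ be the past of the chain. By (4),

$$
\mathbb P(J>j\mid\mathcal F_s)\le c_0e^{-\gamma j}+T\phi/\eta.
$$

For $\phi\le\eta e^{-\gamma T}/T$, it follows that $\mathbb P(J=j\mid\mathcal F_s)\le Ce^{-\gamma j}$. Consequently,

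$$
\mathbb E\big[\|\Phi(s+T,s)\|^2\mid\mathcal F_s\big]\le C\sum_{j=0}^Te^{(2\omega'-\gamma)j+2\chi(T-j)}\le C(T+1)e^{\Lambda'T}.
$$

Choose $T$ so that the right side is at most $e^{\Lambda T}$. Iteration yields

$$
\mathbb E\|\Phi(t,s)\|^2\le Ce^{\Lambda(t-s)}. \tag{10}
$$

By stationarity and Lemmas 5 and 7, for $t\ge1$,

$$
\mathbb E\|\Phi(t,0)w_0\|_2^2=\int_0^1\mathbb E\|\Phi(t+s,s)w_0\|_2^2\,ds\le C\,\mathbb E\|\Phi(t,1)\|^2\,\|w_0\|_2^2.
$$

Together with (10), and Lemma 5 for $t\le1$, this proves (7). ∎

Estimate (10) uses only (3), (4) and the Markov property. It therefore also holds for time-varying rates and nonstationary initial laws.

**Proof of Theorem 2(a).** Apply Lemma 6 to a box $\mathcal U'\subset\mathcal U$ around $\delta_0$, so small that its exponent $\chi'$ satisfies $2\chi'\le2\omega-\gamma$. Take $\eta'\le\eta/T$ such that $\mathcal U'$ contains the ball of radius $\eta'$ about $\delta_0$. Redefine $J$ as the smallest $j$ for which $|\delta-\delta_0|\le\eta'$ throughout $[s+j,s+T)$.

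Suppose the chain visits a state outside this ball during $[s,s+T)$. At the first such visit, it stays there for time $1/\tau^\star$ with conditional probability at least $e^{-1}$. Integrating (3) over $[s,s+T+1/\tau^\star]$ gives

$$
\mathbb P(J>0)\le e(1+T\tau^\star)\phi/\eta'.
$$

This is at most $e^{-\gamma T}$ when $\phi\le c/(1+\tau^\star)$. The preceding proof now applies with $\chi'$ in place of $\chi$. ∎

### 4.2 Almost sure estimates

**Proof of Theorem 3(a).** Take $b'\in(\chi,b)$ and choose $T$ so that $Ce^{\chi T}\le e^{b'T}$ in Lemma 6. Divide $[1,\infty)$ into intervals of length $T$. By the ergodic theorem, the intervals on which $\int|\delta-\delta_0|>\eta$ have upper density at most $T\phi/\eta$, almost surely. On these the propagator has norm at most $C_T$. On the others it has norm at most $e^{b'T}$. For small $\phi$ and $\epsilon$, therefore,

$$
\limsup_{n\to\infty}n^{-1}\ln\|\Phi(n,1)\|<b\quad\text{almost surely}.
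$$

By Lemma 7, $\int_0^1\sum_{n\ge1}e^{-2bn}\|\Phi(n,s)w_0\|_2^2\,ds$ is almost surely finite. By Fubini's theorem, the sum is almost surely finite for some deterministic $s$. Stationarity transfers this growth bound to $s=0$, and Lemma 5 covers noninteger times. ∎

## 5. Sharpness of the mixing condition

### 5.1 A kernel error that produces positivity

Given a state $w$ and its transform (5), define its *history* $z$ on $[-t_f,0]$ by

$$
\beta(x)=z\Big(-\frac{1-x}{\mu_0}\Big),\qquad \alpha(x)=\varphi_0\,z\Big(-\frac1{\mu_0}-\frac x{\lambda_0}\Big).
$$

The map $w\mapsto z$ is an isomorphism in every $L^q$. Let $k_1$ be the continuous function determined by $\langle k_1,w\rangle=\int_{-t_f}^0z$. In Sections 5 and 6 the gain is

$$
\hat k=k+\zeta k_1,\qquad 0<\zeta<1/t_f.
$$

It is $\epsilon$-accurate when $\zeta$ is small.

Suppose that only $\varrho$ differs from its nominal value, and write $a(t)=\varrho(t)-\varrho_0$. Then $z(t)=\beta(1,t)$ and $y(t)=u(1,t)$ satisfy

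$$
z(t)=\zeta\int_0^{t_f}z(t-s)\,ds+a(t)y(t),\qquad y(t)=\varphi_0z(t-t_f)+\int_0^{t_f}H(s)z(t-s)\,ds. \tag{11}
$$

The bounded function $H$ comes from the inverse of (5) and does not depend on $\zeta$.

Let $s_0<0$ solve $\zeta\int_0^{t_f}e^{-s_0s}ds=1$. As $\zeta\to0$,

$$
s_0\to-\infty,\qquad e^{s_0t_f}=\frac\zeta{\zeta+|s_0|}=o(\zeta). \tag{12}
$$

Let $\bar w$ be the state with history $e^{s_0s}$, and let $\Phi_0(t)$ be the nominal propagator with gain $\hat k$.

**Lemma 8.** *There are a bounded functional $\mathsf m$ on $L^1$ and $c>0$ such that solutions of (11) satisfy*

$$
\frac d{dt}\big[e^{-s_0t}\mathsf m(w(t))\big]=c\,e^{-s_0t}a(t)y(t). \tag{13}
$$

*Moreover,*

$$
\Phi_0(t)w=e^{s_0t}\big(\mathsf m(w)\bar w+E_tw\big),\qquad \|E_t\|_{1\to\infty}\to0\ \text{ as }t\to\infty. \tag{14}
$$

**Proof.** Put $\tilde z=e^{-s_0t}z$, $p(s)=\zeta e^{-s_0s}$ and $\bar p(s)=\int_s^{t_f}p$. The derivative of $\int_0^{t_f}\bar p(s)\tilde z(t-s)\,ds$ is $e^{-s_0t}a(t)y(t)$. Define $\mathsf m(w)$ as this integral at $t=0$, divided by $\int\bar p$. This gives (13).

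For $a=0$ we have the renewal equation $\tilde z(t)=\int p(s)\tilde z(t-s)\,ds$, where $p\ge\zeta$ is a probability density. On $[0,t_f]$, $|\tilde z|\le C\|w\|_1$.

Suppose that $A\le\tilde z\le B$ on $[t-t_f,t]$. These bounds then persist. Let $Z$ be the mean of $\tilde z$ on $[t-t_f/2,t]$, and let $c'=\zeta t_f/2$. Applying the equation on two successive intervals of length $t_f/2$ gives

$$
A+c'^2(Z-A)\le\tilde z\le B-c'^2(B-Z)\quad\text{on }[t,t+t_f].
$$

The oscillation thus contracts geometrically. By (13), the limit of $\tilde z$ is $\mathsf m(w)$, which proves (14). ∎

### 5.2 Closing a worst-case trajectory

For a signal $d$ of finite length, let $\Phi_d$ be its propagator. Let $G_1(T)$ be the supremum of $\|\Phi_d\|_{\infty\to1}$ over signals of length $T$.

**Lemma 9.** *Let $b<\omega$. There are arbitrarily small $\zeta>0$ for which $G_1(T)\ge e^{bT}$ for infinitely many integers $T$.*

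**Proof.** First let $\zeta$ be complex. Each function $2^{-n}\ln G(2^n)$ is a supremum of subharmonic functions of $\zeta$. It is continuous by Lemma 5(iii), hence subharmonic. These functions decrease to $\omega(k+\zeta k_1)$, which is therefore subharmonic.

A segment is non-thin at its endpoints [13, Section 3.8]. This means that the upper limit of a subharmonic function along the segment equals its value at the endpoint. Hence $\omega(\hat k)>b$ for some arbitrarily small real $\zeta>0$.

Fix such a $\zeta$, and suppose that $G_1(n)\le Ce^{bn}$ for all $n$. Let $t_*$ be the minimum of $1/\lambda+1/\mu$ on $\mathcal U$ if $g\ge1$, and its maximum if $g<1$. Put $\omega_R=t_*^{-1}\ln g$. Every signal satisfies $\|R(t,s)\|\le Ce^{\omega_R(t-s)}$. By (9), $\omega(\hat k)\le\max\{b,\omega_R\}$, so $\omega_R>b$.

Since $\mathcal U$ is a box, some constant mode has round-trip time $t_*$ and $|\varphi(\varrho-\varrho_0)|=g$. In this mode take $w(0)=(\mathbf 1_I,0)$, where $I$ is an interval. Then $|R(n,0)w(0)|\ge ce^{\omega_Rn}$ on a set of measure at least $c|I|$, with $c$ independent of $n$ and $I$. Also,

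$$
\|w(j)\|_1\le\min\{Ce^{bj},\,C^j|I|\}.
$$

By dominated convergence, $\sum_je^{-\omega_Rj}\|w(j)\|_1\to0$ as $|I|\to0$. For small $I$, (9) then gives $\|w(n)\|_1\ge\frac12c^2|I|e^{\omega_Rn}$ for all $n$. This contradicts $G_1(n)\le Ce^{bn}$. ∎

**Lemma 10 (closing lemma).** *For every sufficiently small $\zeta>0$ there is $c>0$ with the following property. For every signal $d$ of finite length there are signals $d_1,d_2$ of length $t_f$ such that*

$$
|\mathsf m(\Phi_{d_2}\Phi_d\Phi_{d_1}\bar w)|\ge c\|\Phi_d\|_{\infty\to1}.
$$

**Proof.** In $d_1$ and $d_2$ only $\varrho$ varies. Fix $a_1>0$ such that all values $|a|\le a_1$ are admissible. We first allow $a$ to be measurable.

*Choice of $d_1$.* Along the nominal solution $z=e^{s_0t}$,

$$
y(t)=e^{s_0(t-t_f)}\big(\varphi_0+O(1/|s_0|)\big).
$$

For small $\zeta$, this is bounded away from zero on $[0,t_f]$. Prescribe on $[0,t_f]$ any $z$ sufficiently close to $e^{s_0t}$ in $L^\infty$. Define $y$ by the second equation in (11), and $a$ by the first. Then $y$ stays away from zero and $|a|\le a_1$.

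The states reachable from $\bar w$ therefore contain an $L^\infty$ ball of fixed radius. Since

$$
\max_\pm\|\Phi_d(w\pm f)\|_1\ge\|\Phi_df\|_1,
$$

some state $w_1$ in this ball satisfies $\|\Phi_dw_1\|_1\ge c\|\Phi_d\|_{\infty\to1}$. Let $d_1$ steer $\bar w$ to $w_1$.

*Choice of $d_2$.* Start from $w_2=\Phi_dw_1$, and let $z^-$ be its history. Take $a=\pm a_1\operatorname{sgn}y$, with the sign of $\mathsf m(w_2)$, or either sign if $\mathsf m(w_2)=0$. On $[0,t_f]$, (11) becomes a Volterra equation with a Lipschitz nonlinearity. Let $z^+$ be its solution. By (13),

$$
|\mathsf m(w(t_f))|\ge c\|y\|_{L^1(0,t_f)}.
$$

In the second equation of (11), the part acting on $z^-$ is, after a shift, $\varphi_0$ times the identity plus a Volterra operator. It is invertible on $L^1$. The two equations give

$$
\|z^-\|_1\le C(\|y\|_1+\|z^+\|_1),\qquad \|z^+\|_1\le\zeta t_f(\|z^-\|_1+\|z^+\|_1)+a_1\|y\|_1,
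$$

with $C$ independent of $\zeta$. For small $\zeta$ we conclude that $\|w_2\|_1\le C\|y\|_1$. This proves the inequality.

Finally, approximate both functions $a$ in $L^1$ by step functions bounded by $a_1$. The solutions are uniformly bounded, so Gronwall's inequality in (11) gives convergence of the final states in $L^1$. The inequality survives with $c/2$. ∎

### 5.3 Construction of the chain

An *$N$-clock of period $\ell$* is the phase

$$
\vartheta(t)=\vartheta(0)+\frac\ell N\Pi(t),
$$

where $\Pi$ is a Poisson process of rate $N/\ell$ and $\vartheta(0)\in(\ell/N)\mathbb Z$. Modulo $\ell$, it is an irreducible $N$-state chain with uniform stationary law. Doob's inequality gives

$$
\mathbb E\sup_{s\le T}|\vartheta(t+s)-\vartheta(t)-s|^2\le4T\ell/N. \tag{15}
$$

**Proof of Theorem 2(b).** Choose $b<\omega$ and $\gamma'>\gamma$ with $2b-\gamma'>\Lambda$. Fix $\zeta$ as in Lemmas 9 and 10, small enough that $\hat k$ is $\epsilon$-accurate. Take a large integer $T$ with $G_1(T)\ge e^{bT}$, and a signal $d$ of length $T$ with $\|\Phi_d\|_{\infty\to1}\ge G_1(T)/2$.

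Concatenate $d_1$, $d$, $d_2$ and a nominal interval of length $L+1$, where $L$ is chosen below. Extend the result with period $\ell=T+2t_f+L+1$, and evaluate it at the phase of an $N$-clock.

For large $N$, one revolution of the clock passes through the same modes as the periodic signal. By (15), their durations converge in probability to the prescribed ones. A finite product of $C_0$-semigroups is strongly continuous in these durations. For large $N$, a revolution is therefore *good* with probability at least $1/2$, in the following sense. Its duration lies in $[\ell-1,\ell+1]$, and its propagator has the form $\Phi_0(L)B$, where

$$
|\mathsf m(B\bar w)|\ge c_1G_1(T),\qquad \|B\|_{\infty\to1}\le C_1G_1(T).
$$

The first inequality follows from Lemma 10 and (13). The second holds because $B$ is the propagator of a signal of length between $T$ and $T+2t_f+2$. The constants $c_1,C_1$ do not depend on $T$ or $L$.

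Choose $c_2>0$, independent of $T$ and $L$, such that $\|f\|_\infty\le c_2$ implies

$$
|\mathsf m(B(\bar w+f))|\ge\tfrac12c_1G_1(T),\qquad \|\bar w+f\|_2\ge\tfrac12\|\bar w\|_2.
$$

By (14), we can fix $L$ independently of $T$ so that, for these $f$,

$$
\Phi_0(L)B(\bar w+f)=M(\bar w+f'),\qquad \|f'\|_\infty\le c_2,\qquad |M|\ge c_3e^{bT},
$$

with $M$ a scalar. Starting from $\bar w$, the state thus has $L^2$ norm at least $c(c_3e^{bT})^n$ after $n$ good revolutions.

Add to the clock one state $\circ$ carrying $\delta_0$. At the times of an independent Poisson process of rate $\gamma'$, reset the chain: to phase $0$ with probability $\phi'$, and to $\circ$ otherwise. The resulting chain is irreducible. Coupling two copies through the same resets proves (4). The clock states have stationary mass $\phi'$, so (3) holds for small $\phi'$. The number of states is $N+1$ and the exit rates are at most $N/\ell+\gamma'$. Neither depends on $\phi'$.

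With probability at least $c(\frac12e^{-\gamma'(\ell+1)})^n$, the chain starts at phase $0$ and completes $n$ good revolutions without a reset. By Lemma 5, there is then a deterministic integer $j$ with $|j-n\ell|\le n+1$ and

$$
\mathbb E\|w(j)\|_2^2\ge\frac c{2n+3}\Big(\tfrac12c_3^2e^{2bT-\gamma'(\ell+1)}\Big)^n.
$$

Since $c_3$ and $\ell-T$ do not depend on $T$, the exponent in (8) is at least $2b-\gamma'-O(1/T)$. This exceeds $\Lambda$ for large $T$. ∎

## 6. Sharpness of the reflection condition

We first prove a growth estimate for jumps so small that (11) preserves positivity. Subharmonicity then carries the estimate to large jumps, and a random change of time makes the chain mix fast.

### 6.1 A resonant clock

Set

$$
a_0=\frac{\zeta\operatorname{sgn}\varphi_0}{2+2\|H\|_\infty},\qquad g_0=a_0\varphi_0>0.
$$

By (12), we can fix $\zeta$ so small that $\hat k$ is $\epsilon$-accurate, $|a_0|<\bar a/2$ and $e^{s_0t_f}<g_0/4$. Define the complex annuli

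$$
D_1=\{|a_0|/2<|a|<2\bar a\},\qquad D_2=\{|\varphi_0|/2<|\psi|<2\bar\varphi\},
$$

and put $r(a,\psi)=t_f^{-1}\ln|a\psi|$. On $D_1\times D_2$, the difference $r-s_0$ is bounded below by a positive constant.

Take a stationary $N$-clock whose period $\ell$ satisfies $t_f/\ell\in\mathbb N$, and let $0<h<1/4$. All parameters are nominal, except in the following two windows, taken modulo $\ell$:

$$
\varrho=\varrho_0+a\quad\text{if }\vartheta\in[0,h\ell),\qquad\quad \varphi=\psi\quad\text{if }\vartheta\in[\mu_0^{-1}-h\ell,\ \mu_0^{-1}+2h\ell).
$$

Let $w^{a,\psi}$ be the solution with initial history $z\equiv1$.

**Lemma 11.** *Fix such an $\ell$ and $\varsigma>0$. For all sufficiently small $h$, and then all sufficiently large $N$, almost surely,*

$$
\limsup_{t\to\infty}\ \sup_{D_1\times D_2}\Big[\frac1t\ln\|w^{a,\psi}(t)\|_2-r(a,\psi)\Big]\le\varsigma, \tag{16}
$$

$$
\liminf_{t\to\infty}\frac1t\ln\|w^{a_0,\varphi_0}(t)\|_2\ge r(a_0,\varphi_0)-\varsigma. \tag{17}
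$$

**Proof.** Call $[t,t+T]$ *regular* if $|\vartheta(t+s)-\vartheta(t)-s|\le h\ell/4$ for $0\le s\le T$. Consecutive intervals of equal length are regular independently and with equal probability. By (15), this probability tends to one as $N\to\infty$.

*Upper bound.* Consider a regular interval of integer length $T\ge t_f$, translated to $[0,T]$. A characteristic with a nonzero reflection coefficient at $x=1$ is reflected in the first window. It reaches $x=0$ after time $1/\mu_0$, within the second window. Hence $\|R(t,s)\|\le Ce^{r(t-s)}$, uniformly on $D_1\times D_2$.

The total time spent in the windows is at most $10hT$. Treating the changes in the reflections as sources, Lemma 5(ii) and (14) give

$$
\|w(j)\|_1\le(Ce^{s_0j}+C_Th)\|w(0)\|_\infty.
$$

By (9), $\|\Phi(T,0)\|\le Ce^{rT}$ for small $h$, with $C$ independent of $T$. On an irregular interval the norm is at most $e^{(r+C)T}$. By the law of large numbers, the left side of (16) is at most

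$$
T^{-1}\ln C+C\,\mathbb P(\text{irregular}).
$$

Choose $T$ large, then $h$ small, then $N$ large.

*Lower bound.* Let $(a,\psi)=(a_0,\varphi_0)$, and let $I(t)$ be the indicator of the first window. Since $\zeta+a_0I(t)H(s)\ge\zeta/2$, equation (11) gives $z>0$ and

$$
z(t)\ge g_0I(t)z(t-t_f)+\frac\zeta2\int_{t-t_f}^tz(s)\,ds. \tag{18}
$$

Put $c_4=\zeta t_f/4<1$. The integral term shows that

$$
z\ge c_4\cdot\big(\text{mean of }z\text{ on }[t-t_f/2,t]\big)\quad\text{on }[t,t+t_f/2]. \tag{19}
$$

Let $\underline z(t)$ be the essential infimum of $z$ on $[t-t_f,t]$. By (19), $\underline z(t')\ge c_4\underline z(t)$ for $t\le t'\le t+t_f/2$.

Suppose that $[t,t+(n+1)t_f]$ is regular. The set of $s\in[0,t_f]$ with $\vartheta(t)+s\in[h\ell/4,3h\ell/4)$ modulo $\ell$ has measure $ht_f/2$. For these $s$ we have $I(t+s+jt_f)=1$ for $0\le j<n$, because $t_f$ is a multiple of $\ell$.

By (18), the mean of $z$ on $[t+(n-1)t_f,t+nt_f]$ is at least $hg_0^n\underline z(t)/2$. The same is true on one of the two halves of this interval. At most three applications of (19) give

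$$
\underline z(t+(n+1)t_f)\ge\tfrac12c_4^3h\,g_0^n\,\underline z(t).
$$

On an irregular interval the corresponding factor is at least $c_4^{2n+2}$. Choose $n$ large and then $N$ large. The law of large numbers and $\|w(t)\|_2\ge c\underline z(t)$ yield (17). ∎

### 6.2 Fast mixing by a change of time

Fix $\varkappa\in(0,1)$. Let $S(t)\in\{1-\varkappa,1\}$ be a stationary chain that switches at rate $\nu$, independently of the clock. Put $A(t)=\int_0^tS$. Then

$$
\theta(t)=\big(\vartheta(A(t))\bmod\ell,\ S(t)\big)
$$

is a finite, irreducible, homogeneous and stationary Markov chain.

**Lemma 12.** *For every $\gamma\ge0$ there are $\nu,\ell_0>0$ such that $\theta$ satisfies (4) for all $\ell\le\ell_0$ and all $N$.*

**Proof.** We may assume $\gamma>0$. Put $t_0=\gamma^{-1}\ln c_0$. The left side of (4) is submultiplicative and at most one. It is therefore enough to bound it by $1/c_0$ at $t-s=t_0$.

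Fix the initial and final values of $S$. On the event that $S$ switches at least once, $A(t_0)$ has a sub-probability density $f$, which does not depend on $\ell$ or $N$. The complementary event has probability $e^{-\nu t_0}$.

Let $\tau$ be the time the clock takes to pass from phase $i$ to phase $j$, so that $\mathbb E\tau\le\ell$. By the strong Markov property, with phases taken modulo $\ell$,

$$
\Big\|\int f(s)\big[\mathbb P_i(\vartheta(s)\in\cdot)-\mathbb P_j(\vartheta(s)\in\cdot)\big]ds\Big\|_{TV}\le\mathbb E\|f(\cdot+\tau)-f\|_{L^1(\mathbb R)}.
$$

The right side tends to zero with $\ell$, uniformly in $i,j,N$.

Average over $j$ with the uniform law. The law of $S(t_0)$ is within $e^{-2\nu t_0}$ of uniform. Hence, from every initial state, the law of $\theta(t_0)$ is within $2e^{-\nu t_0}+o(1)$ of uniform. Choose $\nu$ large and then $\ell_0$ small. ∎

### 6.3 Sample-path and mean-square instability

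**Proof of Theorem 3(b).** Decrease $\eta$ so that $b<\chi-3\eta$. Choose $\varkappa$ small, as specified at the end of the proof. Take $\nu$ and $\ell\le\ell_0$ from Lemma 12, with $t_f/\ell\in\mathbb N$.

Choose nondegenerate compact real segments $I_1\subset D_1\setminus\{a_0\}$ and $I_2\subset D_2\setminus\{\varphi_0\}$ of admissible values of $\varrho-\varrho_0$ and $\varphi$, such that $r>\chi-\eta$ on $I_1\times I_2$. Let $\mathfrak h_1$ be the harmonic measure of $D_1\setminus I_1$ at $a_0$, restricted to $I_1$. Define $\mathfrak h_2$ on $I_2$ in the same way at $\varphi_0$. Their masses $m_1,m_2$ are positive.

Every nonpositive subharmonic function $f$ on $D_1$ satisfies $f(a_0)\le\int f\,d\mathfrak h_1$, and likewise on $D_2$ [13, Chapter 4].

Apply Lemma 11 with $\varsigma=m_1m_2\eta^2/4$. For integers $n$, put

$$
f_n(a,\psi)=n^{-1}\ln\|w^{a,\psi}(n)\|_2-r(a,\psi)-2\varsigma.
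$$

The state is holomorphic in $(a,\psi)$, and $r$ is harmonic in each variable. Thus $f_n$ is subharmonic in each variable. Almost surely, for large $n$, (16) gives $f_n\le0$ and (17) gives $f_n(a_0,\varphi_0)\ge-4\varsigma$. Applying the harmonic measure inequality in each variable yields

$$
\iint(-f_n)\,d\mathfrak h_1\,d\mathfrak h_2\le4\varsigma.
$$

By Fatou's lemma and Tonelli's theorem, there is a deterministic pair $(a,\psi)\in I_1\times I_2$ with

$$
\mathbb E\liminf_{n\to\infty}\big(-f_n(a,\psi)\big)\le\eta^2.
$$

By Markov's inequality, with probability at least $1-\eta$,

$$
\limsup_{t\to\infty}t^{-1}\ln\|w^{a,\psi}(t)\|_2\ge\chi-2\eta.
$$

Now drive the system by $\theta$. The windows are determined by $\vartheta(A(t))$, and the nominal speeds and in-domain couplings are multiplied by $S(t)$. The solution is exactly $w^{a,\psi}(A(t))$.

For small $\varkappa$ the parameters remain in $\mathcal U$. Since $(1-\varkappa)t\le A(t)\le t$, the growth exponent is then at least $\chi-3\eta$ on the above event. Lemma 12 gives (4). Finally,

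$$
\mathbb E|\delta(t)-\delta_0|\le C(\varkappa+h+1/N),
$$

so (3) holds for small $\varkappa,h$ and large $N$.

For large $N$, the chain has a state carrying $\delta_0$. By irreducibility, it almost surely stays in that state for longer than $t_f$ at some time. With the exact gain, the solution is zero from then on. ∎

**Proof of Theorem 1(b).** If $\Lambda<2\omega-\gamma$, use Theorem 2(b). Otherwise $\Lambda<2\chi$, and we apply Theorem 3(b) with $b\in(\Lambda/2,\chi)$ and $\eta=1/2$. If (8) failed, Markov's inequality, the Borel–Cantelli lemma and Lemma 5 would give $\limsup t^{-1}\ln\|w(t)\|_2\le\Lambda/2$ almost surely. This is a contradiction. ∎

## 7. Examples and application to traffic

### 7.1 A two-state system

Take $\lambda=\mu=2$, $\sigma^\pm=0$, $\varphi=1$ and $\varrho_0=0$. Then $t_f=1$ and $k=0$, and we use the exact gain. Let $\varrho$ jump from $0$ to $2$ at rate $\pi\in(0,1)$, and back at rate $1-\pi$. Starting from the nominal mode, $\mathbb E|\varrho(t)-\varrho_0|\le2\pi$ for all $t$.

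The boundary value satisfies $z(t)=\varrho(t)z(t-1)$. For $0<s<1$, therefore,

$$
\mathbb E\,z(s+n)^2=\big[4(\pi+(1-\pi)e^{-1})\big]^n\,\mathbb E\,z(s)^2.
$$

The bracket exceeds $4/e>1$ for every $\pi$. The main theorem of [16] thus cannot hold with a margin depending only on the parameter bounds, the number of modes and the rate bound, which is the margin its proof provides.

### 7.2 A computable bound on $\omega$

Let $\bar\lambda,\bar\mu,\bar\sigma$ bound $\lambda,\mu,|\sigma^\pm|$ on $\mathcal U$. Choose $\nu\ge0$ so large that

$$
ge^{-2\nu}+\int_0^1\Big(\bar\varphi e^{-\nu(1+x)}|K^{vu}(1,x)|+e^{-\nu(1-x)}|K^{vv}(1,x)|\Big)dx\le1,
$$

and put

$$
\bar\omega=\max\{\nu\bar\lambda+\bar\sigma e^{2\nu}/\bar\varphi,\ \nu\bar\mu+\bar\sigma\bar\varphi\}.
$$

The pair $e^{\bar\omega t}(\bar\varphi e^{-\nu(1+x)},e^{-\nu(1-x)})$ is a supersolution of the closed loop in which all couplings and gains are replaced by their absolute values. Comparison along characteristics gives $\omega\le\bar\omega$. Hence $\gamma>2\bar\omega$ is an explicit sufficient mixing condition.

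### 7.3 Traffic flow model

Consider the linearized Aw–Rascle–Zhang model used in [16]. At equilibrium density $\rho^\star$ in veh/km, the speeds in m/s and the reflections are

$$
\lambda=40\Big(1-\frac{\rho^\star}{160}\Big),\qquad \mu=40-2\lambda,\qquad \varphi=-\frac\mu\lambda,\qquad \varrho=e^{-500/(60\lambda)}.
$$

The road is 500 m long and the nominal density is 120 veh/km.

Here the parameters lie on a curve, and $\sigma^-$ depends smoothly on $x$ and $\rho^\star$. The proofs in Sections 3 and 4 still apply. They do not use the box structure, and they need only $\mathcal C^1$ kernels and couplings that are Lipschitz in the parameters, uniformly in $x$. The converse statements are not claimed for this curve.

For densities between 90 and 130 veh/km, $\bar\varphi=10/3$ and $\bar a\approx0.187$, so $g\approx0.62$. A sufficiently small average mismatch and kernel error then give almost sure exponential stability, whatever the transition rates.

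At 150 veh/km, a mode included in the simulations of [16], $|\varphi(\varrho-\varrho_0)|\approx5.58$ and the round trip takes about 214 s. Applying Lemma 5(i) to concentrated data shows that the $L^2$ growth bound of this mode exceeds $0.008\ \mathrm{s}^{-1}$. Any irreducible chain that leaves this mode at a rate below $0.016\ \mathrm{s}^{-1}$ therefore fails to give mean-square exponential stability, however rarely the mode is entered. The chain simulated in [16] leaves it at rate $80\ \mathrm{s}^{-1}$.

## 8. Conclusions

For 2×2 systems driven by a stationary finite Markov chain in a parameter box, we have determined when closeness on average makes NO-approximated nominal backstepping robust. With a margin that may depend on the rate bound, the exact condition for a common mean-square decay rate is $\gamma>2\omega$. A margin independent of the rates requires in addition $g<1$. The latter inequality alone is the exact condition for a common almost sure decay rate. When $g>1$, the jumps and the kernel error cannot be assessed separately, because an arbitrarily small error can feed a resonance that the exact controller extinguishes. The size of the optimal margins, the sharp thresholds for independently jumping parameters, and the extension to $n+m$ systems remain open.
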